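\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calH}{\mathcal H}
\newcommand{\calP}{\mathcal P}
\newcommand{\calU}{\mathcal U}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\Xd}{\calX^{\mathrm d}}
\newcommand{\Ed}{E^{\mathrm d}}
\newcommand{\Ad}{\calA^{\mathrm d}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
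\newcommand{\Prob}{\mathbb P}
\newcommand{\dmu}{\,\mathrm d\mu}

\begin{document}

\title{Dual companions, singular embeddings and\\ nonconvex integral control costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal control problems with a state equation $\calA x-\calB u=b$, where $\calA$ is an isomorphism of Banach spaces, and a state cost that factors through a dense embedding $E:\calX\to\calH$. For convex problems with a differentiable state cost, and under reflexivity assumptions, Preuster and Schaller characterized the solution by a balanced optimality system, whose multiplier lies in the dual companion. We extend their theorem to arbitrary Banach spaces and locally Lipschitz state costs, and we determine when the control cost need not be convex. For integral control costs on $L^2$ of a nonatomic measure, the balanced system is a necessary condition for all integrands and all bounded control operators if and only if $E$ is $\ell_2$-singular, i.e., not bounded below on any copy of $\ell_2$. For convex state costs, the system then characterizes the global solutions. The proof rests on the fact, shown here for arbitrary target spaces, that $\ell_2$-singular operators on $L^q$, $1\le q<\infty$, are narrow. Applications include noncompact embeddings of Sobolev and Strichartz type.
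\end{abstract}

\section{Introduction}
\noindent Many optimal control problems for differential equations can be written as
\begin{equation}\label{eq:OCP}
 \min_{(x,u)\in\calX\times\calU}\ f(Ex)+\tfrac\alpha2\|u\|_\calU^2+\theta(u)
 \quad\mathrm{s.t.}\quad \calA x-\calB u=b.
\end{equation}
Here, $\calA:\calX\to\calY$ is an isomorphism, $\calB$ maps a Hilbert space $\calU$ boundedly into $\calY$, and $E$ embeds $\calX$ densely into the space $\calH$ on which the state cost $f$ is defined. Preuster and Schaller \cite{PS} associate with $(\calX,E,\calA)$ a triple $(\Xd,\Ed,\Ad)$, called the dual companion. Assuming that $\calY$ and $\calH$ are reflexive, that $f$ is convex and Fr\'echet differentiable, and that $\theta$ is proper, convex and lower semicontinuous, they show in \cite[Thms.~3.1 and~4.3]{PS} that the solution is characterized by the state equation and
\begin{equation}\label{eq:PS}
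 \Ad\lambda=-Df(Ex^*),\qquad u^*=\prox_{\theta/\alpha}\big(\tfrac1\alpha\calB'\Ed\lambda\big),\qquad\lambda\in\Xd .
\end{equation}
Their theorem uses no structure of $\calA$ or $\calB$. The convexity of $\theta$, however, excludes discrete-valued controls and sparsity costs of $L^0$-type.

For a nonconvex integral functional $\theta$, the proximal relation in \eqref{eq:PS}, read as an inclusion, is Pontryagin's maximum principle. Its usual proofs do depend on the equation. They combine Lyapunov's convexity theorem with compactness or with a Bochner integral representation of the solution operator, see, e.g., \cite{LY,RZ} and \cite[Sec.~4]{W22}. The abstract versions in \cite[Thm.~2.2]{NW} and \cite[Thm.~5.2]{W22} require the reduced cost to be differentiable with respect to the $L^1$-norm, and \cite{Sag} treats constraints given by vector integrals over saturated measure spaces. Some hypothesis is needed: the pointwise principle fails for certain hyperbolic systems \cite{AP}, and it acquires additional terms for controls in the leading coefficients \cite{W24}. We therefore ask for which embeddings $E$ the theorem of \cite{PS} survives without convexity, still with no assumption on $\calA$ and $\calB$.

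\smallskip
\noindent\textbf{Contribution and outline.} Our main result, Theorem~\ref{thm:main}, answers this question for integral control costs over a finite nonatomic measure with separable $L^2$-space. It holds for arbitrary Banach spaces $\calX$, $\calY$, $\calH$ and locally Lipschitz $f$, and it contains the characterization \eqref{eq:PS}.
\begin{itemize}
\item If $E$ is not bounded below on any subspace isomorphic to $\ell_2$, then every local solution satisfies the balanced system, for every bounded $\calB$ and every measurable integrand with a quadratic minorant. For convex $f$, the system is also sufficient for global optimality, and there is no duality gap.
\item For any other $E$, convexity cannot be relaxed. Every nonnegative, lower semicontinuous function of the control value that remains nonconvex after adding $\frac\alpha2|\cdot|^2$ leads to a counterexample for suitable $\calB$, $b$ and convex $f$.
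\end{itemize}
If $\calX$ and $\calH$ are Hilbert spaces, the condition on $E$ is compactness. In general it is strictly weaker. We do not assert that nonconvex problems have solutions.

The link between the two subjects is the class of narrow operators of Plichko and Popov \cite{PP}, whose relation to Lyapunov's theorem is known, see \cite{KPo,PR}. Plichko and Popov asked whether every $\ell_2$-singular operator on $L^q$ is narrow. Mykhaylyuk, Popov, Randrianantoanina and Schechtman \cite{MPRS} proved this for $1<q<\infty$ and target spaces with an unconditional basis. We need the statement for arbitrary targets. We are not aware of a proof in the literature and give one, for $1\le q<\infty$, in Theorem~\ref{thm:narrow}.

Section~\ref{sec:example} shows the role of $E$ in an elementary example. Section~\ref{sec:setting} contains the setting and the result on narrow operators. In Section~\ref{sec:balancing}, we prove the main theorem, together with the exact criterion for a fixed control operator and an extension to semilinear equations. Section~\ref{sec:applications} treats elliptic, parabolic and Schr\"odinger equations, and Section~\ref{sec:conclusion} summarizes the results.

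\section{A motivating example: switching control of an integrator}\label{sec:example}
Consider $\dot x=u$ on $(0,1)$ with $x(0)=0$, so that $\calX=H^1(0,1)$, $\calA x=(\dot x,x(0))$ and $\calB u=(u,0)$. We minimize
\begin{equation}\label{eq:example}
 \tfrac12\|Ex\|_\calH^2-\tfrac14\int_0^1u\,\mathrm dt
 \qquad\text{subject to}\quad u(t)\in\{0,1\}\ \text{ a.e.}
\end{equation}
This is \eqref{eq:OCP} with $\alpha=1$ and $\theta(u)=\int_0^1g(u)\,\mathrm dt$, where $g(0)=0$, $g(1)=-\frac34$ and $g=+\infty$ elsewhere. For $u=0$, state and multiplier vanish, while $\prox_\theta(0)$ consists of the constant function $1$. Thus $u=0$ violates the proximal relation for every choice of $E$.

First let $E$ be the identity of $H^1(0,1)$, normed by $\|x\|^2=x(0)^2+\|\dot x\|_{L^2}^2$. Then the objective in \eqref{eq:example} equals $\frac14\int_0^1u\,\mathrm dt$. Hence $u=0$ is the unique solution, and the optimality system is not a necessary condition.

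Now let $E$ be the embedding into $L^2(0,1)$. Switching the control on during $(1-\varepsilon,1)$ gives the value $\varepsilon^3/6-\varepsilon/4<0$. In this case, the optimality system correctly rules out $u=0$. The difference is that rapidly switching controls imitate intermediate control values in the second norm, but not in the first. Below we identify the embeddings for which such an imitation is possible for all state equations.

\section{Problem setting and narrow operators}\label{sec:setting}

\subsection{Abstract setting}\label{subsec:setting}
All spaces are real, and a prime denotes a dual space or a Banach space adjoint. Let $\calX,\calY,\calH$ be Banach spaces, let $\calA\in L(\calX,\calY)$ be an isomorphism, and let $E\in L(\calX,\calH)$ be injective with dense range. We put $\calP\coloneqq\calY'$.

Let $(\omega,\Sigma,\mu)$ be a complete nonatomic measure space such that $0<\mu(\omega)<\infty$ and $L^2(\mu)$ is separable. The control space is
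\[
 \calU=\calU_0\times L^2(\mu;\R^m)
\]
with a Hilbert space $\calU_0$ and an integer $m\ge0$. Either factor may be trivial, and we identify $\calU'$ with $\calU$. We consider \eqref{eq:OCP} with $\calB\in L(\calU,\calY)$, $b\in\calY$ and $\alpha>0$, where
\begin{enumerate}[label=(\roman*)]
\item $f:\calH\to\R$ is locally Lipschitz continuous,
\item $\theta$ is not identically $+\infty$ and has the form
\[
 \theta(u_0,u_1)=\theta_0(u_0)+\int_\omega g(\xi,u_1(\xi))\dmu(\xi).
\]
Here, $\theta_0:\calU_0\to\R\cup\{+\infty\}$ is convex, and $g:\omega\times\R^m\to\R\cup\{+\infty\}$ is measurable for the product of $\Sigma$ and the Borel sets. Moreover, $g(\xi,v)\ge-a(\xi)-c|v|^2$ for some $a\in L^1(\mu)$ and $c\ge0$.
\end{enumerate}
A \emph{local solution} is a feasible pair with finite cost that minimizes the cost among the feasible pairs in a neighborhood in $\calX\times\calU$. We abbreviate
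\[
 \Theta\coloneqq\theta+\tfrac\alpha2\|\cdot\|_\calU^2,\qquad K\coloneqq E\calA^{-1},\qquad S\coloneqq K\calB ,
\]
so that $Ex=Su+Kb$ for feasible pairs.

We write $f^\circ(y;\cdot)$ for Clarke's directional derivative, which is sublinear and continuous, and $\partial f(y)=\{\eta\in\calH':\eta\le f^\circ(y;\cdot)\}$. For convex $f$, this is the usual subdifferential, see \cite[Secs.~2.1 and~2.2]{Cl}. The convex conjugates of $f$ and $\Theta$ are denoted by $f^*$ and $\Theta^*$. Further, $\prox_{\theta/\alpha}(z)$ is the possibly empty set of minimizers of $\theta+\frac\alpha2\|\cdot-z\|_\calU^2$.

As in \cite[Prop.~4.2]{PS}, the \emph{dual companion} consists of
\[
 \Xd\coloneqq\{p\in\calP:\calA'p\in E'(\calH')\},\qquad
 \Ad\coloneqq(E')^{-1}\calA':\Xd\to\calH',
\]
and the inclusion $\Ed:\Xd\to\calP$, where $\Xd$ carries the graph norm. This construction needs no reflexivity. Indeed, $E'$ is injective, and $\Ad$ is an isomorphism with inverse $(\calA')^{-1}E'=K'$. In particular,
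\begin{equation}\label{eq:companion}
 K'\Ad=\Ed,\qquad S'\Ad=\calB'\Ed .
\end{equation}
The \emph{balanced optimality system} for $(x^*,u^*,\lambda)\in\calX\times\calU\times\Xd$ reads
\begin{equation}\label{eq:balanced}
 \left\{
 \begin{aligned}
 \calA x^*-\calB u^*&=b &&\text{in }\calY,\\
 \Ad\lambda&\in-\partial f(Ex^*) &&\text{in }\calH',\\
 u^*&\in\prox_{\theta/\alpha}\big(\tfrac1\alpha\calB'\Ed\lambda\big) &&\text{in }\calU.
 \end{aligned}\right.
\end{equation}
Put $\eta=-\Ad\lambda$. Expanding the square and using \eqref{eq:companion}, we see that the third line holds if and only if $\theta(u^*)<\infty$ and
\begin{equation}\label{eq:min}
 \Theta(u)-\Theta(u^*)+\langle\eta,S(u-u^*)\rangle\ge0\qquad\text{for all }u\in\calU.
\end{equation}

\begin{rmrk}[Pointwise form]\label{rem:pointwise}
If $u\in\prox_{\theta/\alpha}(z)$, then $u_1(\xi)$ minimizes $k(\xi,v)\coloneqq g(\xi,v)+\frac\alpha2|v-z_1(\xi)|^2$ over $v\in\R^m$ for a.e.\ $\xi$. Otherwise, the measurable set $\{(\xi,v):k(\xi,v)<k(\xi,u_1(\xi))\}$ has a projection of positive measure and admits a measurable selection on it, see \cite[Thms.~III.22 and~III.23]{CV}. Replacing $u_1$ by this selection on a set of positive measure where it is bounded would lower $\int_\omega k(\cdot,u_1)\dmu$.
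\end{rmrk}

\subsection{Narrow and singular operators}
A \emph{sign on $D\in\Sigma$} is a measurable function $\sigma:\omega\to\R$ with $|\sigma|=1_D$.

\begin{dfntn}
Let $Z_0$ and $Z$ be Banach spaces and $1\le q<\infty$.
\begin{enumerate}[label=(\roman*)]
\item $T\in L(Z_0,Z)$ is \emph{$\ell_2$-singular} if it is not bounded below on any subspace of $Z_0$ that is isomorphic to $\ell_2$.
\item $T\in L(L^q(\mu),Z)$ is \emph{narrow} if, for all $D\in\Sigma$ and $\varepsilon>0$, there is a sign $\sigma$ on $D$ with $\|T\sigma\|<\varepsilon$.
\item $S\in L(\calU,\calH)$ is \emph{narrow} if $L^2(\mu)\ni\phi\mapsto S(0,\phi v)$ is narrow for every $v\in\R^m$.
\end{enumerate}
\end{dfntn}

Singularity provides functions with a small image, but there is no reason why they should be signs. We choose them to be Gaussian and use them as the steps of a random walk, which is stopped when it leaves $(-1,1)$. The idea of building signs from stopped martingales, and that of testing an operator on Gaussian variables, both appear in \cite{MPRS}. Here, a new step is chosen on each level set of the walk. Stopping therefore never cuts a function that has already been chosen, and no unconditionality is required.

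\begin{thrm}\label{thm:narrow}
Let $1\le q<\infty$ and let $Z$ be a Banach space. Every $\ell_2$-singular operator $T\in L(L^q(\mu),Z)$ is narrow.
\end{thrm}
\begin{proof}
Let $\kappa\coloneqq\max\{q,4\}$, and let $c\ge1$ be the $\kappa$-th absolute moment of the standard normal distribution. For $Q\in\Sigma$ with $\mu(Q)>0$, we write $\Ex_Q$ for the mean value over $Q$.

\emph{Step 1: The increments.} We claim that, for every such $Q$ and every $\varepsilon>0$, there is a simple function $d$, vanishing outside $Q$, with
\begin{equation}\label{eq:increment}
 \Ex_Qd=0,\qquad \Ex_Qd^2\ge\tfrac12,\qquad \Ex_Q|d|^\kappa\le c,\qquad\|Td\|<\varepsilon .
\end{equation}
The nonatomic probability space $(Q,\mu/\mu(Q))$ carries independent standard normal variables $G_1,G_2,\dots$, which we extend by zero. A finite sum $\sum_ja_jG_j$ is normal on $Q$ with variance $\sum_ja_j^2$. Hence its $L^q$-norm is a fixed multiple of $\|a\|_{\ell_2}$, and the closed span of the $G_j$ is isomorphic to $\ell_2$. As $T$ is not bounded below on this span, there is a finite sum $G$ with $\|a\|_{\ell_2}=1$ and $\|TG\|<\varepsilon$. This $G$ is again standard normal on $Q$.

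Take the conditional expectations of $G$ with respect to an increasing sequence of finite $\sigma$-algebras on $Q$ that generates the $\sigma$-algebra of $G$. They are simple and have mean zero, their $\kappa$-th moments are at most $c$ by Jensen's inequality, and they converge to $G$ in $L^\kappa$. All but finitely many of them satisfy \eqref{eq:increment}.

\emph{Step 2: The random walk.} Let $D\in\Sigma$. We may assume $\mu(D)>0$, and we write $\Prob=\mu/\mu(D)$ and $\Ex=\Ex_D$. Fix $\delta>0$ with $8c\delta^2\le1$. We define simple functions $M_n$, vanishing outside $D$, starting from $M_0=0$.

Given $M_n$, let $D_n\coloneqq\{\xi\in D:|M_n(\xi)|<1\}$. This set is the union of finitely many level sets of $M_n|_D$. On each of them that has positive measure, choose a function as in \eqref{eq:increment}, and let $d_n$ be the sum of these functions. By taking $\varepsilon$ small enough, we achieve $\|Td_n\|\le2^{-n-1}$. Set $M_{n+1}\coloneqq M_n+\delta d_n$. Since $d_n$ vanishes outside $D_n$, the sets $D_n$ decrease. Moreover,
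\begin{equation}\label{eq:walk}
 \|TM_n\|\le\delta,\qquad \Ex(M_nd_n)=0,\qquad
 \Ex d_n^2\ge\tfrac12\Prob(D_n),\qquad \Ex|d_n|^\kappa\le c\,\Prob(D_n).
\end{equation}

\emph{Step 3: Exit time and overshoot.} Put
\[
 t_n\coloneqq\delta^2\sum_{k<n}\Prob(D_k),\qquad R_n\coloneqq\max\{|M_n|-1,0\}.
\]
Suppose that $R_n(\xi)>0$, and let $k<n$ be the last index with $\xi\in D_k$. Then $M_n(\xi)=M_k(\xi)+\delta d_k(\xi)$ and $|M_k(\xi)|<1$, so that $R_n(\xi)\le\delta|d_k(\xi)|$. As $\kappa\ge4$ and $\delta\le1$, it follows that
\[
 \Ex R_n^\kappa\le\delta^\kappa\sum_{k<n}\Ex|d_k|^\kappa\le c\,\delta^{\kappa-2}t_n\le c\,\delta^2t_n .
\]
By \eqref{eq:walk} and the inequality $M_n^2\le2+2R_n^2\le4+2R_n^\kappa$,
\[
 \tfrac12t_n\le\delta^2\sum_{k<n}\Ex d_k^2=\Ex M_n^2\le4+2c\,\delta^2t_n\le4+\tfrac14t_n .
\]
Thus $t_n\le16$ for all $n$. Consequently, $\Prob(D_n)\to0$ and $\Ex R_n^\kappa\le16c\,\delta^2$.

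\emph{Step 4: The sign.} Let $\sigma_n$ be the sign on $D$ that equals $1$ where $M_n\ge0$ and $-1$ where $M_n<0$. Then $|\sigma_n-M_n|\le1_{D_n}+R_n$. Since $q\le\kappa$, we obtain
\[
 \|T\sigma_n\|\le\delta+\|T\|\,\mu(D)^{1/q}\Big(\Prob(D_n)^{1/\kappa}+(16c\,\delta^2)^{1/\kappa}\Big).
\]
The right-hand side becomes arbitrarily small if we first choose $\delta$ small and then $n$ large.
\end{proof}

The definition of narrowness in \cite{PP,PR} also requires $\int\sigma\dmu=0$. The proof gives this as well. Since $M_n$ has mean zero, the mean of $\sigma_n$ is small, and it can be removed by reversing $\sigma_n$ on a set of small measure.

\section{Balancing regularity without convexity}\label{sec:balancing}
Throughout this section, we work in the setting of Subsection~\ref{subsec:setting}. We first treat a fixed control operator and then let $\calB$ vary. The following lemma is a version of the diffuse perturbation technique of \cite{LY,RZ}, with narrowness as the only assumption. Its third coordinate serves to handle local solutions.

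\begin{lmm}\label{lem:convex}
Suppose that $\Theta$ is convex or that $S$ is narrow, and let $\bar u\in\dom\theta$. Then the closure $W$ in $\calH\times\R^2$ of
\[
 W_0\coloneqq\big\{(S(u-\bar u),r,s):u\in\dom\theta,\ r\ge\Theta(u)-\Theta(\bar u),\ s\ge\|u-\bar u\|_\calU^2\big\}
\]
is convex and contains the origin.
\end{lmm}
\begin{proof}
Taking $u=\bar u$ shows $0\in W_0$. If $\Theta$ is convex, so is $W_0$. Now let $S$ be narrow. It suffices to show that the midpoint of two points of $W_0$, generated by $u^+,u^-\in\dom\theta$, lies in $W$. Put
\[
 \hat u\coloneqq\tfrac12(u^++u^-),\quad w\coloneqq\tfrac12(u_1^+-u_1^-),\quad
 \psi^\pm\coloneqq\big(g(\cdot,u_1^\pm)+\tfrac\alpha2|u_1^\pm|^2,\ |u_1^\pm-\bar u_1|^2\big),
\]
and $\psi\coloneqq\frac12(\psi^+-\psi^-)\in L^1(\mu;\R^2)$. For a sign $\sigma$ on $\omega$, let $u^\sigma\coloneqq\hat u+(0,\sigma w)$. Its second component equals $u_1^\pm$ where $\sigma=\pm1$. Using convexity in the first component, we obtain $Su^\sigma=S\hat u+S(0,\sigma w)$ and, componentwise,
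\[
 \big(\Theta(u^\sigma),\|u^\sigma-\bar u\|_\calU^2\big)
 \le\tfrac12\sum_\pm\big(\Theta(u^\pm),\|u^\pm-\bar u\|_\calU^2\big)+\int_\omega\sigma\psi\dmu .
\]
It remains to make $S(0,\sigma w)$ and $\int_\omega\sigma\psi\dmu$ small at the same time.

Let $\varepsilon>0$ and choose a simple function $\tilde w$ with $\|w-\tilde w\|_{L^2}\le\varepsilon$. As $\mu$ is nonatomic, there is a partition $D_1,\dots,D_k$ of $\omega$ such that $\tilde w$ has a constant value $v_i$ on $D_i$ and $\int_{D_i}|\psi|\dmu\le\varepsilon^2$. Choose signs $\sigma_i$ on $D_i$ with $\|S(0,\sigma_iv_i)\|\le\varepsilon/k$, and put $a_i\coloneqq\int_\omega\sigma_i\psi\dmu\in\R^2$. Select $e_i\in\{-1,1\}$ successively such that $e_ia_i\cdot\sum_{j<i}e_ja_j\le0$. Then $\sigma\coloneqq\sum_ie_i\sigma_i$ is a sign on $\omega$ with
\[
 \|S(0,\sigma w)\|\le(1+\|S\|)\,\varepsilon,\qquad
 \Big|\int_\omega\sigma\psi\dmu\Big|^2\le\sum_i|a_i|^2\le\varepsilon^2\|\psi\|_{L^1}. \qedhere
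\]
\end{proof}

We combine this with a standard separation argument.

\begin{lmm}\label{lem:separation}
Let $\varphi:\calH\to\R$ be convex and continuous, and let $C\subset\calH\times\R$ be nonempty and convex with $\varphi(h)+r\ge0$ for all $(h,r)\in C$. Then there are $\eta\in\calH'$ and $c\in\R$ such that
\[
 \langle\eta,h\rangle+c\le\varphi(h)\quad\text{on }\calH,\qquad
 \langle\eta,h\rangle+c+r\ge0\quad\text{on }C .
\]
\end{lmm}
\begin{proof}
The open convex set $O=\{(h,r):\varphi(h)+r<0\}$ does not meet $C$. Hence there is a nonconstant continuous affine function $\langle\eta,h\rangle+\tau r+c$ that is nonpositive on $O$ and nonnegative on $C$. Letting $r\to-\infty$ gives $\tau\ge0$. As $O$ projects onto $\calH$, the case $\tau=0$ would force $\eta=0$. We may thus take $\tau=1$ and let $r\uparrow-\varphi(h)$.
\end{proof}

\begin{prpstn}[Balanced optimality system]\label{prop:balanced}
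Suppose that $\Theta$ is convex or that $S$ is narrow. Then the following statements hold:
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every local solution $(x^*,u^*)$ of \eqref{eq:OCP}, there is $\lambda\in\Xd$ satisfying \eqref{eq:balanced}.
\item If $f$ is convex and \eqref{eq:balanced} holds, then $(x^*,u^*)$ is a global solution. If $f$ is also G\^ateaux differentiable, then all solutions of \eqref{eq:balanced} have the same $\lambda$.
\item If $f$ is convex and the infimum $\nu$ in \eqref{eq:OCP} is finite, then, whether or not it is attained,
\[
 \nu=\max_{\lambda\in\Xd}\Big(-f^*(-\Ad\lambda)-\Theta^*(\calB'\Ed\lambda)-\langle\Ed\lambda,b\rangle\Big).
\]
\end{enumerate}
\end{prpstn}
\begin{proof}
(i) Let $y^*\coloneqq Ex^*$, and let $W$ be the set of Lemma~\ref{lem:convex} for $\bar u=u^*$. Its projection $C$ onto the first two coordinates is convex and contains the origin. For $(h,r,s)\in W$ and $t\in(0,1)$, we have $t(h,r,s)\in W$. Hence there is $u_t\in\dom\theta$ with
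\[
 \|S(u_t-u^*)-th\|\le t^2,\qquad \Theta(u_t)-\Theta(u^*)\le tr+t^2,\qquad \|u_t-u^*\|_\calU^2\le ts+t^2 .
\]
As $t\to0$, the controls $u_t$ converge to $u^*$ and their states converge to $x^*$. Let $L$ be a Lipschitz constant of $f$ near $y^*$. For small $t$, local optimality gives
\[
 0\le f(y^*+th)-f(y^*)+tr+(L+1)t^2 .
\]
Dividing by $t$ and letting $t\to0$, we find $f^\circ(y^*;h)+r\ge0$ on $C$.

Apply Lemma~\ref{lem:separation} to $\varphi=f^\circ(y^*;\cdot)$. Evaluating both inequalities at the origin shows $c=0$. The first inequality then says that $\eta\in\partial f(y^*)$, and the second implies \eqref{eq:min}. Thus $\lambda\coloneqq-(\Ad)^{-1}\eta$ satisfies \eqref{eq:balanced}.

(ii) Let $\eta=-\Ad\lambda$. For every feasible pair $(x,u)$, convexity gives
\begin{equation}\label{eq:subgradient}
 f(Ex)-f(Ex^*)-\langle\eta,S(u-u^*)\rangle\ge0 .
\end{equation}
Adding \eqref{eq:min} proves global optimality. If $(x,u)$ is another global solution, equality holds in \eqref{eq:subgradient}. Then $\eta$ is also a subgradient at $Ex$, so that $\eta=Df(Ex)$ in the differentiable case. As $\Ad$ is injective, the multipliers coincide.

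(iii) Fix $\bar u\in\dom\theta$, put $\bar y\coloneqq S\bar u+Kb$, and let $C$ be the projection of the corresponding set $W$. The function $\varphi(h)\coloneqq f(\bar y+h)+\Theta(\bar u)-\nu$ satisfies $\varphi(h)+r\ge0$ on $W_0$, and hence on $C$ by continuity. Eliminating $c$ from the two inequalities of Lemma~\ref{lem:separation} yields
\[
 f(y)-\langle\eta,y\rangle+\Theta(u)+\langle\eta,Su+Kb\rangle\ge\nu\qquad\text{for all }y\in\calH,\ u\in\calU .
\]
Write $\eta=-\Ad\lambda$. By \eqref{eq:companion}, the infimum of the left-hand side over $(y,u)$ is the dual objective at $\lambda$. For arbitrary $\eta\in\calH'$, this infimum is at most $\nu$, as the choice $y=Su+Kb$ shows.
\end{proof}

For a fixed state equation, narrowness is also necessary if all integrands are to be admitted.

\begin{prpstn}\label{prop:necessary}
Suppose that $S$ is not narrow, and let $b=0$ and $f=\frac12\|\cdot\|_\calH^2$. Then there is a control cost $\theta$ as in Subsection~\ref{subsec:setting}, with $g(\xi,\cdot)$ finite at no more than two points, such that \eqref{eq:OCP} has a unique global solution and this solution satisfies \eqref{eq:balanced} for no $\lambda\in\Xd$.
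\end{prpstn}
\begin{proof}
There are $D\in\Sigma$, $v\in\R^m$ and $\beta>0$ such that $F(\sigma)\coloneqq f(S(0,\sigma v))\ge\beta$ for all signs $\sigma$ on $D$. In particular, $v\ne0$ and $\mu(D)>0$. Choose $0<\varepsilon<\beta/\mu(D)$. The signs on $D$ form a complete metric space in the $L^1$-distance, on which $F$ is continuous. By Ekeland's principle \cite{Ek}, there is a sign $\sigma^*$ on $D$ with
\[
 F(\sigma)+\varepsilon\|\sigma-\sigma^*\|_{L^1}>F(\sigma^*)\qquad\text{for all signs }\sigma\ne\sigma^*\text{ on }D .
\]
For $\xi\in D$, let $g(\xi,\cdot)$ equal $0$ at $\sigma^*(\xi)v$, $2\varepsilon$ at $-\sigma^*(\xi)v$, and $+\infty$ elsewhere. Let $\theta_0$, and $g(\xi,\cdot)$ for $\xi\notin D$, be $0$ at the origin and $+\infty$ elsewhere. The controls of finite cost are then exactly the controls $(0,\sigma v)$ with a sign $\sigma$ on $D$, and $\theta(0,\sigma v)=\varepsilon\|\sigma-\sigma^*\|_{L^1}$. They all have the same norm. Hence $u^*=(0,\sigma^*v)$ is the unique optimal control.

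Every $\eta\in\partial f(Su^*)$ satisfies $\langle\eta,Su^*\rangle\ge f(Su^*)-f(0)\ge\beta$. For $u=-u^*$, the left-hand side of \eqref{eq:min} is therefore at most $2\varepsilon\mu(D)-2\beta<0$.
\end{proof}

We can now state the main result. Its hypotheses involve neither $\calA$ nor $\calB$.

\begin{thrm}[Main theorem]\label{thm:main}
Consider \eqref{eq:OCP} in the setting of Subsection~\ref{subsec:setting}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that $\Theta$ is convex or that $E$ is $\ell_2$-singular. Then, for all $\calB\in L(\calU,\calY)$, $b\in\calY$ and locally Lipschitz $f$, every local solution satisfies \eqref{eq:balanced} with some $\lambda\in\Xd$. If $f$ is convex, then \eqref{eq:balanced} characterizes the global solutions, every local solution is global, and Proposition~\ref{prop:balanced}\,\textup{(ii)} and \textup{(iii)} hold.
\item Suppose that $E$ is not $\ell_2$-singular. Let $\calU=L^2(\mu;\R^m)$ with $m\ge1$ and $\theta(u)=\int_\omega g_0(u)\dmu$, where $g_0:\R^m\to[0,+\infty]$ is lower semicontinuous and $g_0+\frac\alpha2|\cdot|^2$ is not convex. Then there are $\calB\in L(\calU,\calY)$, $b\in\calY$ and a continuous convex $f$ such that \eqref{eq:OCP} has a unique global solution, and this solution satisfies \eqref{eq:balanced} for no $\lambda\in\Xd$. If $\calH$ is reflexive, $f$ can be chosen Fr\'echet differentiable.
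\end{enumerate}
\end{thrm}
\begin{proof}
(a) By Proposition~\ref{prop:balanced}, we only have to show that $S$ is narrow if $E$ is $\ell_2$-singular. Let $v\in\R^m$ and $R\phi\coloneqq\calA^{-1}\calB(0,\phi v)$ for $\phi\in L^2(\mu)$. Suppose that $ER$ is bounded below on a subspace $Z$ isomorphic to $\ell_2$. Then so is $R$. Hence $R(Z)$ is isomorphic to $\ell_2$, and $E$ is bounded below on $R(Z)$, which is a contradiction. Thus $ER$ is $\ell_2$-singular, and it is narrow by Theorem~\ref{thm:narrow}.

(b) Let $\gamma\coloneqq g_0+\frac\alpha2|\cdot|^2$. There are $z_0,z_1\in\dom\gamma$ and $\tau\in(0,1)$ such that $z\coloneqq(1-\tau)z_0+\tau z_1$ satisfies
\[
 \beta\coloneqq(1-\tau)\gamma(z_0)+\tau\gamma(z_1)<\gamma(z).
\]
By lower semicontinuity, $\gamma>\beta$ near $z$. As $\gamma\ge0$, there is $\rho>0$ such that $\gamma+\frac\rho2|\cdot-z|^2>\beta$ on $\R^m$. Let $v^*$ be a minimizer of this function and put $\zeta\coloneqq\rho(z-v^*)$. Expanding the square gives
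\begin{equation}\label{eq:proximal}
 \gamma(v)-\zeta\cdot(v-v^*)+\tfrac\rho2|v-v^*|^2\ge\gamma(v^*)\qquad\text{for all }v\in\R^m .
\end{equation}
However, $v^*$ does not minimize $v\mapsto\gamma(v)-\zeta\cdot v$. Otherwise, comparison with $z_0$ and $z_1$ would give
\[
 \beta\ge\gamma(v^*)+\zeta\cdot(z-v^*)=\gamma(v^*)+\rho|z-v^*|^2>\beta .
\]

The space $\calU$ is isomorphic to $\ell_2$, and $E$ is bounded below on a copy of $\ell_2$. After scaling, we thus find $R\in L(\calU,\calX)$ with $\|ERu\|_\calH^2\ge2\rho\|u\|_\calU^2$ for all $u$. Let $u^*$ be the constant function $v^*$, and set $\calB\coloneqq\calA R$ and $b\coloneqq-\calB u^*$. Then $S=ER$, and the state associated with $u$ is $R(u-u^*)$. Since $S$ is bounded below, the Hahn--Banach theorem yields $\eta_0\in\calH'$ with $\langle\eta_0,Su\rangle=\int_\omega\zeta\cdot u\dmu$ for all $u$. Define
\[
 f(h)\coloneqq\tfrac12\|h\|_\calH^2-\langle\eta_0,h\rangle .
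\]
Integrating \eqref{eq:proximal}, we obtain
\[
 f(S(u-u^*))+\Theta(u)\ge\Theta(u^*)+\tfrac\rho2\|u-u^*\|_\calU^2 .
\]
Hence $(0,u^*)$ is the unique global solution. As $\partial f(0)=\{-\eta_0\}$, the system \eqref{eq:balanced} would imply \eqref{eq:min} with $\eta=-\eta_0$. For constant $u$, this says that $v^*$ minimizes $v\mapsto\gamma(v)-\zeta\cdot v$, which we have excluded.

Finally, a reflexive space has an equivalent norm that is Fr\'echet differentiable away from the origin, see \cite{Tr}. If the construction is carried out with this norm, then $f$ is Fr\'echet differentiable on $\calH$.
\end{proof}

\begin{rmrk}\label{rem:hilbert}
For $m=0$, the function $\Theta$ is convex and part (a) puts no condition on $E$. If, in addition, $f$ is convex and Fr\'echet differentiable, then \eqref{eq:balanced} reduces to the state equation and \eqref{eq:PS}, and $p=\Ed\lambda$ is the unique solution of $\calA'p=-D(f\circ E)(x^*)$. This recovers \cite[Thm.~4.3]{PS}.

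If $\calX$ and $\calH$ are Hilbert spaces, then $E$ is $\ell_2$-singular if and only if it is compact. Indeed, a compact operator is not bounded below on any infinite-dimensional subspace. If $E$ is not compact, then the spectral subspace of $E^*E$ for some interval $[\varepsilon,\infty)$, $\varepsilon>0$, is infinite-dimensional, and $E$ is bounded below on it.
\end{rmrk}

The necessary conditions extend to nonlinearities that factor through $E$.

\begin{crllr}[Semilinear equations]\label{cor:semilinear}
Suppose that $\Theta$ is convex or that $E$ is $\ell_2$-singular, and let $N:\calH\to\calY$ be continuously Fr\'echet differentiable. Let $(x^*,u^*)$ be a local solution of \eqref{eq:OCP} with the state equation replaced by $\calA x+N(Ex)-\calB u=b$. Put $N_*\coloneqq DN(Ex^*)$ and assume that $\calA+N_*E$ is an isomorphism. Then there is $\lambda\in\Xd$ with
\[
 \Ad\lambda+N_*'\Ed\lambda\in-\partial f(Ex^*),\qquad
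 u^*\in\prox_{\theta/\alpha}\big(\tfrac1\alpha\calB'\Ed\lambda\big).
\]
\end{crllr}
\begin{proof}
Let $y^*\coloneqq Ex^*$ and $\Phi(y)\coloneqq y+KN(y)$, so that $\Phi(y^*)=Su^*+Kb$. The derivative $D\Phi(y^*)=I+E(\calA^{-1}N_*)$ is invertible because $I+(\calA^{-1}N_*)E$ is. Let $\Psi$ be the local $C^1$-inverse of $\Phi$.

For $u$ near $u^*$, put $y\coloneqq\Psi(Su+Kb)$ and $x\coloneqq\calA^{-1}(\calB u+b-N(y))$. Then $Ex=y$, the pair $(x,u)$ solves the semilinear equation, and $x\to x^*$ as $u\to u^*$. Hence $u^*$ is locally optimal for the linear problem with state cost $f\circ\Psi$. The proof of Proposition~\ref{prop:balanced}\,(i) uses the state cost only near the optimal state. It therefore gives $\lambda\in\Xd$ that satisfies the proximal relation and, by the chain rule \cite[Thm.~2.3.10]{Cl},
\[
 -\Ad\lambda\in\partial(f\circ\Psi)(\Phi(y^*))\subset\big(D\Phi(y^*)^{-1}\big)'\partial f(y^*).
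\]
Applying $D\Phi(y^*)'=I+N_*'K'$ and using \eqref{eq:companion} completes the proof.
\end{proof}

\section{Applications}\label{sec:applications}
We now consider embeddings with critical exponents. In all examples, $\calU$ and $\theta$ are as in Subsection~\ref{subsec:setting}. Singularity is verified by the following criterion, whose proof is a variant of the disjointness argument of Kadec and Pe{\l}czy\'nski \cite{KPe}. For Sobolev embeddings, singularity is known in a stronger, quantitative form, see \cite{LM}.

\begin{lmm}\label{lem:criterion}
Let $\calH$ be a space $L^r$ of real- or complex-valued functions with $2<r<\infty$. Suppose that every weakly null sequence $(x_n)$ in $\calX$ has a subsequence along which $Ex_n\to0$ almost everywhere. Then $E$ is $\ell_2$-singular.
\end{lmm}
\begin{proof}
Otherwise, there is a sequence $(x_n)$, equivalent to the unit vector basis of $\ell_2$, on whose span $E$ is bounded below. It is weakly null, so we may assume that the bounded sequence $h_n\coloneqq Ex_n$ tends to zero a.e. The Brezis--Lieb lemma \cite{BL} then gives
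\[
 \|h+h_n\|_{L^r}^r-\|h\|_{L^r}^r-\|h_n\|_{L^r}^r\to0\qquad\text{for every }h\in L^r .
\]
By induction, we find $n_1<n_2<\dots$ with $\|h_{n_1}+\dots+h_{n_k}\|_{L^r}^r\le k\,(1+\sup_n\|h_n\|_{L^r}^r)$. The left-hand side is at least a positive multiple of $k^{r/2}$, which is impossible for large $k$.
\end{proof}

\subsection{Elliptic PDEs with critical growth}
Let $\Omega\subset\R^d$, $d\ge3$, be a bounded domain and $r\coloneqq2d/(d-2)$. We take $\calX=H_0^1(\Omega)$, $\calY=H^{-1}(\Omega)$, $\calA=-\Delta$ and the Sobolev embedding $E$ into $\calH=L^r(\Omega)$. By definition, the dual companion is
\[
 \Xd=\big\{\lambda\in H_0^1(\Omega):\Delta\lambda\in L^{2d/(d+2)}(\Omega)\big\},\qquad\Ad=-\Delta .
\]

\begin{crllr}
Let $\calB\in L(\calU,H^{-1}(\Omega))$, $b\in H^{-1}(\Omega)$ and $c\ge0$, and let $f$ be locally Lipschitz on $L^r(\Omega)$. If $(y^*,u^*)$ locally minimizes $f(y)+\Theta(u)$ subject to
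\[
 -\Delta y+c|y|^{r-2}y=\calB u+b,\qquad y\in H_0^1(\Omega),
\]
then there is $\lambda\in\Xd$ with
\[
 -\Delta\lambda+c(r-1)|y^*|^{r-2}\lambda\in-\partial f(y^*),\qquad
 u^*\in\prox_{\theta/\alpha}\big(\tfrac1\alpha\calB'\lambda\big).
\]
\end{crllr}
\begin{proof}
By Rellich's theorem and Lemma~\ref{lem:criterion}, $E$ is $\ell_2$-singular. As $r>2$, the map $N(y)=c|y|^{r-2}y$ is continuously differentiable from $L^r(\Omega)$ to $L^{r/(r-1)}(\Omega)\hookrightarrow H^{-1}(\Omega)$. The linearized state operator is an isomorphism by the Lax--Milgram lemma. Hence Corollary~\ref{cor:semilinear} applies.
\end{proof}

For comparison, let $0\in\Omega$ and consider the embedding of $H_0^1(\Omega)$ into $L^2(\Omega,|\xi|^{-2}\mathrm d\xi)$ given by Hardy's inequality. Take a smooth $\phi\ne0$ supported in a ball around $0$ inside $\Omega$. The weakly null sequence $k^{(d-2)/2}\phi(k\,\cdot)$ has constant norm both in this space and in $L^r(\Omega)$. Thus neither embedding is compact, and they scale in the same way. The Hardy embedding, however, acts between Hilbert spaces. By Remark~\ref{rem:hilbert}, it falls under part (b) of Theorem~\ref{thm:main}, whereas the Sobolev embedding falls under part (a).

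\subsection{Linear parabolic PDEs}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain and $Q\coloneqq(0,T)\times\Omega$. The operator $\calA y=(y'-\Delta y,y(0))$ is an isomorphism between
\[
 \calX=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))
 \quad\text{and}\quad
 \calY=L^2(0,T;H^{-1}(\Omega))\times L^2(\Omega),
\]
see \cite[Sec.~5.2]{PS}. Since $\calX\hookrightarrow C([0,T];L^2(\Omega))$, the Gagliardo--Nirenberg inequality gives a continuous embedding $E$ into $\calH=L^{2+4/d}(Q)$. Its range contains the test functions and is therefore dense. By the Aubin--Lions lemma, $\calX$ embeds compactly into $L^2(Q)$, so that Lemma~\ref{lem:criterion} applies. Hence Theorem~\ref{thm:main}\,(a) holds for every locally Lipschitz cost on $L^{2+4/d}(Q)$ and every bounded control operator. This includes controls in divergence form and control of the initial value.

The situation is different for the embedding $Ey=(y,y(0),y(T))$ and the initial value control $\calB u=(0,u)$, $u\in L^2(\Omega)$, which are used in \cite[Sec.~5.2]{PS}. There, $\|Su\|\ge\|u\|_{L^2(\Omega)}$, so $S$ is not narrow. By Proposition~\ref{prop:necessary}, convexity of the control cost cannot be dropped for this pair.

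\subsection{The Schr\"odinger equation}
Regard $X=L^2(\R^d;\mathbb C)$ as a real Hilbert space, and let
\[
 \calX=\{x\in C([0,T];X):x'-\mathrm i\Delta x\in L^2(0,T;X)\},\qquad
 \calA x=(x'-\mathrm i\Delta x,\,x(0)).
\]
With the graph norm on $\calX$, this is an isomorphism onto $\calY=L^2(0,T;X)\times X$, see \cite[Sec.~5.3]{PS}. Let $\calH=L^{2+4/d}((0,T)\times\R^d;\mathbb C)$. The Strichartz estimate \cite[Thm.~2.3.3]{Ca} and the local smoothing estimate \cite{CS} state that, for every ball $O\subset\R^d$,
\[
 \|e^{\mathrm it\Delta}x_0\|_\calH\le C\|x_0\|_X,\qquad
 \|e^{\mathrm it\Delta}x_0\|_{L^2(0,T;H^{1/2}(O))}\le C_O\|x_0\|_X .
\]
By Duhamel's formula and Minkowski's inequality, the first estimate gives a continuous embedding $E:\calX\to\calH$, whose range is again dense. The second one, together with the equation, shows that restriction maps $\calX$ boundedly into $L^2(0,T;H^{1/2}(O))\cap H^1(0,T;H^{-2}(O))$. This space embeds compactly into $L^2((0,T)\times O)$. A diagonal argument over an increasing sequence of balls now verifies the hypothesis of Lemma~\ref{lem:criterion}.

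Consequently, Theorem~\ref{thm:main}\,(a) holds for every locally Lipschitz cost on $\calH$ and every $\calB\in L(\calU,\calY)$, although the dynamics are unitary and the spatial domain is unbounded. By Remark~\ref{rem:pointwise}, this yields the pointwise maximum principle, for instance for discrete-valued controls.

\section{Conclusion}\label{sec:conclusion}
The balanced optimality system of \cite{PS} requires neither reflexivity nor a differentiable state cost. For integral control costs over a nonatomic measure, convexity can be dropped for a given state equation exactly when $E\calA^{-1}\calB$ is narrow. It can be dropped for all bounded control operators exactly when $E$ is $\ell_2$-singular. Thus the embedding through which the state cost factors decides both the regularity of the multiplier and the validity of the maximum principle for all such state equations.

\end{document}
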